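# The Price of Bandwidth in the Sparsified Online Newton Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparsified Online Newton method (SONew) of Devvrit et al. has regret $O(\sqrt n\,G_\infty D_2\sqrt T)$ when its preconditioner is tridiagonal. We determine how far this guarantee extends to other sparsity patterns. We keep its setting: gradients bounded by $G_\infty$ in each coordinate, iterates within distance $D_2$ of the optimum, and damping $\hat\epsilon G_\infty\sqrt T$. Our lower bounds are for step sizes independent of $T$ and for sufficiently long horizons.

For band size $b$, a sufficiently small constant $\hat\epsilon$, and dimension $n\ge C_0b^5/\hat\epsilon^2$, the worst-case regret is $\Theta(b^5)$ times the tridiagonal bound. Retuning the step size lowers this factor only to $\Theta(b^{5/2})$. We also show that sparsifying can be polynomially worse than keeping the whole matrix. With tuned step sizes, and in units of $G_\infty D_2\sqrt T$, the regret has order $\sqrt n$ for the diagonal pattern and $n$ for the full pattern. For a suitable band it is $n^{3/2}$ up to logarithmic factors, and no graph exceeds $O(n^{3/2})$.

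## 1 Introduction

The online Newton method [2] preconditions each gradient with the inverse of a dense matrix of gradient statistics. SONew [1] replaces this inverse by its nearest sparse matrix in LogDet divergence. For a band of size $b$, the replacement has a closed form and costs $O(b^3n)$ operations. Devvrit et al. prove an $O(\sqrt T)$ regret bound for $b=1$. They find experimentally that wider bands train better, and they list the regret analysis of other graphs as future work.

One might expect band size $b$ to behave like diagonal blocks of size $b$, and every pattern to lie between the diagonal and the full matrix. In the worst case both expectations fail. The gradient statistics increase in the Loewner order, but the inverse of the sparse preconditioner need not. It is a completion of the stored entries, and the entries it fills in can oscillate.

We first show that, over long horizons, the worst-case regret on any graph is determined up to an absolute constant by the variation of this completion. We then prove two results about the variation.

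* For band size $b$ it is $\Theta(b^5/\hat\epsilon^3)$, provided $\hat\epsilon$ is below an absolute constant and $n\ge C_0b^5/\hat\epsilon^2$. For diagonal blocks of size $b$ it is only $2b/\hat\epsilon$.
* For fixed $\hat\epsilon\le1$, its maximum over all graphs is $n^2$ up to logarithmic factors, and a band attains this order. For the full matrix it is only $2n/\hat\epsilon$.

The first lower bound uses orthogonal polynomials to build a tall spectral peak that a very small update displaces. The second encodes a binary counter in the gradients, so that one large matrix element of the completion changes sign almost $n$ times.

## 2 Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbf 1$ for the all-ones vector. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. A sparsity graph $\mathcal G$ has vertex set $[n]$ and contains all loops. The band graph $\mathcal G_b$ has the edges $(i,j)$ with $|i-j|\le b$, where $b\geq1$. We write $S_n(\mathcal G)^{++}$ for the positive definite matrices that vanish off the edges of $\mathcal G$.

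### 2.1 LogDet completion

For $S\succ0$ define
$$X(S)=\operatorname*{argmin}_{X\in S_n(\mathcal G)^{++}}\{-\log\det X+\operatorname{Tr}(XS)\},\qquad C(S)=X(S)^{-1}.$$
The matrix $C(S)$ is the unique positive definite matrix that agrees with $S$ on the edges and whose inverse vanishes elsewhere [3]. It depends only on the edge entries of $S$, and it is smooth in $S$ by the implicit function theorem.

We also use the Markov property of Gaussian chains. If a positive definite block matrix $C$ has a block tridiagonal inverse, then
$$C_{jl}=C_{j,j+1}C_{j+1,j+1}^{-1}C_{j+1,j+2}\cdots C_{l-1,l}\qquad(j<l).\tag{1}$$

### 2.2 The algorithm and its regret

We use the schedule of [1, Theorem 3.3]: $\epsilon=\hat\epsilon G_\infty\sqrt T$ with $0<\hat\epsilon\le1$, and $\lambda_t=G_\infty\sqrt t$. Let $g_t=\nabla f_t(w_t)$, and put $\gamma_t=g_t/G_\infty$ and $\omega_t=1/(\hat\epsilon\sqrt{tT})$. After its statistics are divided by $\epsilon$, SONew starts from $S_0=I$, $w_1=0$ and performs
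$$S_t=S_{t-1}+\omega_t\gamma_t\gamma_t^T,\qquad w_{t+1}=w_t-\frac{\eta}{\hat\epsilon\sqrt T}X(S_t)\gamma_t.\tag{2}$$
We call $\omega_t$ the *weight* of round $t$. The total weight is less than $W:=2/\hat\epsilon$ and tends to $W$ as $T\to\infty$. Hence the diagonal entries of $S_t$ are at most $d:=1+W$.

The regret is $R_T=\sum_t(f_t(w_t)-f_t(w^*))$, where $w^*$ minimizes $\sum_tf_t$. Let $R_T^*$ be its supremum over convex loss sequences satisfying the hypotheses of [1]: $\|g_t\|_\infty\le G_\infty$ and $\|w_t-w^*\|\le D_2$ for all $t\le T$.

## 3 Worst-Case Regret of SONew

### 3.1 Regret via the variation of the completion

A *chain* is a finite sequence $S^{(0)}=I$, $S^{(k)}=S^{(k-1)}+\tau_k\xi_k\xi_k^T$ with $\|\xi_k\|_\infty\le1$, $\tau_k>0$ and $\sum_k\tau_k<W$. Define
$$\mathcal V(\mathcal G)=\sup_{\text{chains}}\ \sum_k\lambda_{\max}\big(C(S^{(k)})-C(S^{(k-1)})\big).$$
Every summand is nonnegative, because the diagonal of $C$ does not decrease. Taking $\xi_1=e_1$ shows that $\mathcal V(\mathcal G)\ge W\ge2$.

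**Theorem 3.1 (Regret for an arbitrary graph).** *Fix $\mathcal G$, $\hat\epsilon\in(0,1]$ and $\eta,D_2,G_\infty>0$, and let*
$$\mathcal B=\frac{\hat\epsilon D_2^2}{\eta}\,\mathcal V(\mathcal G)+\eta\,n\log d.$$
*Then $R_T^*\le\mathcal B\,G_\infty\sqrt T$ for every $T$, and $R_T^*\ge\frac1{30}\mathcal B\,G_\infty\sqrt T$ for all sufficiently large $T$.*

For the lower bound, the adversary uses small gradients to steer the iterate along a direction in which $C$ is about to grow. It then changes the statistics with gradients that cancel in pairs, and steers the iterate back. The proof is in Appendix A.2.

If $\mathcal G$ is a disjoint union of cliques, the largest of size $b$, then $C(S)$ is the block diagonal part of $S$ and $\mathcal V(\mathcal G)=bW$. This covers the diagonal and the full matrix.

### 3.2 Banded preconditioners

**Theorem 3.2 (Variation for banded structures).** *For all $n$, $b$ and $\hat\epsilon\in(0,1]$,*
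$$\mathcal V(\mathcal G_b)\lesssim b^5/\hat\epsilon^3.$$
*There are absolute constants $c_0,C_0>0$ such that, if $\hat\epsilon\le c_0$ and $n\ge C_0b^5/\hat\epsilon^2$, then also*
$$\mathcal V(\mathcal G_b)\gtrsim b^5/\hat\epsilon^3.$$

In this range, the step size $\eta=D_2/(\hat\epsilon\sqrt n)$ of [1] gives, for large $T$,
$$R_T^*\asymp\frac{b^5+\log(1/\hat\epsilon)}{\hat\epsilon}\,\sqrt n\,G_\infty D_2\sqrt T.$$
This also sharpens the tridiagonal case, where the estimates in [1] give the factor $\hat\epsilon^{-4}$.

The exponent has two sources. The norm of the completion is at most $4b^3d^2$, and its relative rate of growth is at most $64b^2$ (Appendix A.3). Appendix A.4 constructs Toeplitz statistics that attain both orders at once.

### 3.3 The worst sparsity pattern

**Theorem 3.3 (Variation over all graphs).** *Let $\hat\epsilon\in(0,1]$. Every graph on $n$ vertices satisfies $\mathcal V(\mathcal G)\le n^2d\log d$. For every sufficiently large $n$ there is a band size $b\asymp n/\log^2n$ with*
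$$\mathcal V(\mathcal G_b)\gtrsim n^2/\log^{10}n.$$

The two bounds are proved in Appendices A.1 and A.5. Table 1 combines the three theorems.

**Table 1.** Orders of $\mathcal V$ and of $R_T^*/(G_\infty D_2\sqrt T)$ as $T\to\infty$, for fixed $\hat\epsilon\le c_0$. The last row holds up to logarithmic factors.

| Pattern | $\mathcal V$ | Step size of [1] | Best $T$-independent step size |
|---|---|---|---|
| Diagonal | $1$ | $\sqrt n$ | $\sqrt n$ |
| Blocks of size $b$ | $b$ | $b\sqrt n$ | $\sqrt{bn}$ |
| Band $b$, with $n\ge C_0b^5/\hat\epsilon^2$ | $b^5$ | $b^5\sqrt n$ | $b^{5/2}\sqrt n$ |
| Full matrix | $n$ | $n^{3/2}$ | $n$ |
| Worst graph | $n^2$ | $n^{5/2}$ | $n^{3/2}$ |

## 4 Related Work

The closest result is the tridiagonal upper bound of [1], whose regret decomposition and explicit banded solution we use. We know of no published regret bound for SONew with $b>1$, and of no lower bound specific to the method.

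Gupta, Koren and Singer [5] derive structured preconditioners from potential functions. Their regret analysis relies on monotonicity in the Loewner order. For the AdaGrad potential, Xie et al. [6] prove monotonicity when the structure is a matrix algebra, and give numerical evidence that it fails for tridiagonal matrices. They also point out that a larger family of preconditioners can have a worse guarantee. Our results measure the cost of non-monotonicity for the LogDet potential.

Reddi, Kale and Kumar [7] exploit non-monotone step sizes to make Adam fail. Barakat et al. [8] obtain a regret lower bound in another setting by driving the iterate around loops. The adversary of Theorem 3.1 is in the same spirit.

Maximum determinant completions are classical [3, 4]. The telescoping identity in Appendix A.3 is of Christoffel–Darboux type.

Aptekarev, Denisov and Tulyakov [10] solved Steklov's problem. They showed that an orthonormal polynomial of degree $b$, for a probability measure with density bounded below, can have size of order $\sqrt b$. We need such a polynomial with an additional steep zero, so Lemma A.4 gives a complete construction. It follows their method, as also presented in [11]: the polynomial is chosen first, and a Carathéodory function then certifies the lower bound on the measure. Adding point masses at specially chosen zeros, as in Lemma A.5, goes back to Rakhmanov [9].

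## 5 Conclusions and Future Work

In high dimension and with small $\hat\epsilon$, the tridiagonal guarantee of SONew extends to band size $b$ with a loss of order exactly $b^5$. Some bands are polynomially worse than both the diagonal and the full matrix.

Our results have four limitations.

1. We do not determine $\mathcal V(\mathcal G_b)$ for every pair $(n,b)$.
2. We do not estimate the horizon at which the lower bounds begin.
3. We assume $\hat\epsilon\le1$. With arbitrarily heavy damping, the method approaches online gradient descent.
4. The losses are adversarial, and we do not analyze the momentum and grafting used in practice. There is therefore no conflict with the experiments in [1].

## References

[1] Devvrit, S. S. Duvvuri, R. Anil, V. Gupta, C.-J. Hsieh, I. Dhillon. A computationally efficient sparsified online Newton method. arXiv:2311.10085, 2023.

[2] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 2007.

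[3] R. Grone, C. R. Johnson, E. M. Sá, H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.* 58, 1984.

[4] H. Dym, I. Gohberg. Extensions of band matrices with band inverses. *Linear Algebra Appl.* 36, 1981.

[5] V. Gupta, T. Koren, Y. Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.

[6] S. Xie, T. Wang, S. Reddi, S. Kumar, Z. Li. Structured preconditioners in adaptive optimization: a unified analysis. arXiv:2503.10537, 2025.

[7] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

[8] A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

[9] E. A. Rakhmanov. On Steklov's conjecture in the theory of orthogonal polynomials. *Mat. Sb.* 108(150), 1979.

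[10] A. Aptekarev, S. Denisov, D. Tulyakov. On a problem by Steklov. *J. Amer. Math. Soc.* 29, 2016.

[11] S. Denisov. Remark on the formula by Rakhmanov and Steklov's conjecture. arXiv:1509.00819, 2015.

[12] B. Simon. *Orthogonal Polynomials on the Unit Circle, Part 1*. AMS, 2005.

## A Supplementary material

A dot denotes the derivative in $\tau$ along $S+\tau\xi\xi^T$. We abbreviate $X=X(S)$ and $C=C(S)$, so that $\dot X=-X\dot CX$.

### A.1 Properties of the completion

**Lemma A.1.** *For every graph, $\frac{d}{d\tau}\log\det C=\xi^TX\xi$ and $\dot C\preceq(\xi^TX\xi)\,C$.*

*Proof.* The matrices $\dot C$ and $\xi\xi^T$ agree on the edges, and $X,\dot X$ vanish elsewhere. Thus $\operatorname{Tr}(X\dot C)=\xi^TX\xi$, which is the first claim. For $Z=X^{1/2}\dot CX^{1/2}$, the same observation gives
$$\|Z\|^2\le\operatorname{Tr}Z^2=-\operatorname{Tr}(\dot X\dot C)=-\xi^T\dot X\xi\le\|Z\|\,\xi^TX\xi.\qquad\square$$

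*Proof of the upper bound in Theorem 3.3.* Along the segments of a chain, $\|C\|\le\operatorname{Tr}C\le nd$. By Lemma A.1, the variation of the chain is at most $nd$ times the final value of $\log\det C$. That value is at most $n\log d$ by Hadamard's inequality. $\square$

### A.2 Regret bound analysis

We prove Theorem 3.1.

#### A.2.1 Upper bound

The preconditioner in round $t$ is $X(S_t)/\epsilon$. The regret decomposition [1, equation (3)] gives
$$R_T\le\frac{\epsilon D_2^2}{2\eta}\Big(1+\sum_t\lambda_{\max}\big(C(S_t)-C(S_{t-1})\big)\Big)+\frac\eta2\sum_t\lambda_t\omega_t\,\gamma_t^TX(S_t)\gamma_t.$$
The bracket is at most $1+\mathcal V\le2\mathcal V$.

The minimum that defines $X(S)$ equals $\log\det C(S)+n$. Using $X(S_t)$ as a competitor in the problem for $S_{t-1}$ gives
$$\omega_t\gamma_t^TX(S_t)\gamma_t\le\log\det C(S_t)-\log\det C(S_{t-1}).$$
Hence the last sum in the regret bound is at most $G_\infty\sqrt T\,n\log d$. This proves the upper bound.

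#### A.2.2 Lower bound

We prescribe the vectors $g_t$ and take
$$f_t(w)=g_t^Tw+\|g_t\|\,(\|w\|-D_2/2)_+.$$
Radial projection onto the ball of radius $D_2/2$ does not increase any $f_t$, so $\sum_tf_t$ has a minimizer $w^*$ in that ball. Our iterates will stay in the interior of the ball. Therefore $\nabla f_t(w_t)=g_t$ and $\|w_t-w^*\|\le D_2$. Since $f_t(0)=0$, we have $R_T\ge\sum_tg_t^Tw_t$.

In the rest of this subsection, $T\to\infty$ with everything else fixed. All $S_t$ lie in one compact convex set, on which $X(\cdot)$ is Lipschitz. We use two operations.

**Pumping $\xi$ by $\tau$.** Play $\gamma_t=\xi$, $\gamma_{t+1}=-\xi$ repeatedly until the weight of these rounds reaches $\tau$. This adds $\tau\xi\xi^T+o(1)$ to $S$. By (2), one pair displaces $w$ by $O(T^{-1/2}\omega_{t+1})$. So $w$ stays within $O(T^{-1/2})$ of its starting point. Each pair has loss
$$g_t^T(w_t-w_{t+1})=\frac{\eta G_\infty}{\hat\epsilon\sqrt T}\,\xi^TX(S_t)\xi\ge0.\tag{3}$$

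**Moving from $w$ to $w'$.** Suppose the statistics are $S+o(1)$ and the iterate is $w+o(1)$. For $M=\lceil T^{3/4}\rceil$ rounds play
$$\gamma_t=-\frac{\hat\epsilon\sqrt T}{\eta M}\,C(S)(w'-w).$$
This vector is $o(1)$, so it is admissible. These rounds have total weight at most $W\sqrt{M/T}=o(1)$. Each step is therefore $(w'-w+o(1))/M$, and the iterate follows the segment from $w$ to $w'$ up to $o(1)$. The total loss is
$$\frac{\epsilon}{2\eta}\big(w^TC(S)w-w'^TC(S)w'+o(1)\big).$$

Now fix a chain. Let $v_k$ be a top eigenvector of $C(S^{(k)})-C(S^{(k-1)})$ with length $D_2/3$. For each $k$, move from $0$ to $v_k$, pump $\xi_k$ by $\tau_k$, and move back to $0$. Since $\sum\tau_k<W$, this fits into $T$ rounds for large $T$. Play zero gradients afterwards. Summing the losses and taking the supremum over chains gives
$$\liminf_{T\to\infty}\frac{R_T^*}{G_\infty\sqrt T}\ge\frac{\hat\epsilon D_2^2\,\mathcal V}{18\eta}.\tag{4}$$

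For a second sequence, play zero gradients until round $T/4$. Then cycle through the pairs $(\xi,-\xi)$ with $\xi\in\{\pm1\}^n$. As in pumping, the iterate stays $o(1)$. Because $\omega_t$ decreases, the weights received by any two positions in the cycle differ by at most $\omega_1=o(1)$. So, uniformly in $t\ge T/4$,
$$S_t=\big(1+W(\sqrt{t/T}-\tfrac12)\big)I+o(1).$$
Summing (3) yields
$$\liminf_{T\to\infty}\frac{R_T^*}{G_\infty\sqrt T}\ge\frac{\eta n}{2\hat\epsilon}\int_{1/4}^1\frac{dx}{1+W(\sqrt x-\frac12)}\ge\frac{\eta n}4\log\Big(1+\frac W2\Big)\ge\frac{\eta n}8\log d.\tag{5}$$
The larger of the bounds (4) and (5) is at least $\mathcal B/26$, and $\mathcal B$ is finite by Appendix A.1. $\square$

### A.3 Upper bound for banded structures

In this subsection $\mathcal G=\mathcal G_b$, $S\succeq I$, and all diagonal entries of $S$ are at most a number $d$.

For $j\in\mathbb Z$ put $J_j=\{j,\dots,j+b\}\cap[n]$ and $I_j=J_j\cap J_{j+1}$. Let $Q_J$ be $(S_{JJ})^{-1}$ padded with zeros. The block inversion formula gives vectors $l_j,m_j$, possibly zero, such that
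$$Q_{J_j}-Q_{I_j}=l_jl_j^T,\qquad Q_{J_{j+1}}-Q_{I_j}=m_jm_j^T.$$
The explicit solution [1, Theorem 3.2] says that $X=\sum_jl_jl_j^T$. Shifting the index shows that $X=\sum_jm_jm_j^T$ as well. We divide the integers into blocks $B_k=\{(k-1)b+1,\dots,kb\}$.

**Lemma A.2 (Size of the completion).** *$\|X\|\le b+1$ and $\|C\|\le4b^3d^2$.*

*Proof.* The vector $l_j$ is supported on $J_j$, and $\|l_j\|^2\le\|Q_{J_j}\|\le1$. Each coordinate lies in $b+1$ of the sets $J_j$. This gives the first bound.

Let $\Delta$ be the block diagonal part of $C$ for the blocks $B_k\cap[n]$. Bounding each block by its trace gives $\Delta\preceq bd\,I$. Hence $\hat C=\Delta^{-1/2}C\Delta^{-1/2}\succeq\nu I$, where $\nu=1/(b(b+1)d)$.

The diagonal blocks of $\hat C$ are identities, so $\|\hat C_{k,k+1}\|\le1-\nu$. Its inverse is block tridiagonal, so (1) gives $\|\hat C_{kl}\|\le(1-\nu)^{|k-l|}$. Thus $\|\hat C\|\le2/\nu$ and $\|C\|\le2bd/\nu\le4b^3d^2$. $\square$

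**Lemma A.3 (Relative rate of growth).** *If $\|\xi\|_\infty\le1$, then $\dot C\preceq64b^2C$.*

*Proof.* It suffices to show that $-u^T\dot Xu\le64b^2u^TXu$ for every $u$. Put $x_j=\xi^TQ_{J_j}u$ and $y_j=(\xi^Tl_j)(l_j^Tu)$. Since $\dot Q_J=-Q_J\xi\xi^TQ_J$,
$$-u^T\dot Xu=\sum_j\big(x_j^2-(x_j-y_j)^2\big)\le2\sum_j|x_j||y_j|.\tag{6}$$
Define
$$E_k=\sum_{i\in B_k\cup B_{k+1}}\big((l_i^Tu)^2+(m_i^Tu)^2\big),\qquad\text{so that}\qquad\sum_kE_k=4u^TXu.$$

Let $j\in B_k$, and let $\xi'$ be the restriction of $\xi$ to $J_j$. The set $J_{j+b+1}$ is disjoint from $J_j$, so
$$x_j=\xi'^T(Q_{J_j}-Q_{J_{j+b+1}})u=\sum_{i=j}^{j+b}\xi'^T(l_il_i^T-m_im_i^T)u.$$
By Cauchy–Schwarz and Lemma A.2,
$$|x_j|\le(2\xi'^TX\xi')^{1/2}E_k^{1/2}\le\sqrt2\,(b+1)E_k^{1/2}.$$
Similarly, if $\xi''$ is the restriction of $\xi$ to $B_k\cup B_{k+1}$, then
$$\sum_{j\in B_k}|y_j|\le(\xi''^TX\xi'')^{1/2}E_k^{1/2}\le\sqrt2\,(b+1)E_k^{1/2}.$$
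So (6) is at most $16(b+1)^2u^TXu\le64b^2u^TXu$. $\square$

Integrating along a chain gives $\mathcal V(\mathcal G_b)\le256\,b^5d^2W$. This is the upper bound of Theorem 3.2.

### A.4 Lower bound for banded structures

#### A.4.1 Toeplitz preliminaries

For a function $\sigma$ on the unit circle, $\mathcal T_n(\sigma)$ is the $n\times n$ Toeplitz matrix of its Fourier coefficients. Let $H\succ0$ be a real Toeplitz matrix indexed by $0,\dots,b$. Associate with it
$$h=H^{-1}e_0,\qquad\varphi(z)=h_0^{-1/2}\sum_{j=0}^bh_jz^j,\qquad\sigma(\theta)=|\varphi(e^{i\theta})|^{-2},$$
and put $\varphi^*(z)=z^b\varphi(1/z)$. We call $\sigma$ the *symbol* of $H$. We use three classical facts; see [12, Chapters 1–2] and [4].

* **Bernstein–Szegő.** The polynomial $\varphi$ has no zeros in the closed unit disc, and $\mathcal T_{b+1}(\sigma)=H$. For $n>b$, the inverse of $\mathcal T_n(\sigma)$ has band size $b$. Conversely, every real polynomial $\varphi$ of degree at most $b$, with $\varphi(0)>0$ and no zeros in the closed disc, arises from $H=\mathcal T_{b+1}(|\varphi|^{-2})$.
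* **Christoffel–Darboux.**
$$\sum_{j,k}(H^{-1})_{jk}z^j\bar\zeta^k=\frac{\varphi(z)\overline{\varphi(\zeta)}-z\bar\zeta\,\varphi^*(z)\overline{\varphi^*(\zeta)}}{1-z\bar\zeta}.$$
* **Carathéodory.** A real positive semidefinite Toeplitz matrix is a finite nonnegative combination of matrices $(\cos((j-k)\theta))_{j,k}$.

Let $\mathbf c(\theta)+i\mathbf s(\theta)=(e^{i(j-b/2)\theta})_{j=0}^b$, with $\mathbf c,\mathbf s$ real. Under reversal of coordinates, $\mathbf c$ is even and $\mathbf s$ is odd. Since $H$ commutes with reversal, $\mathbf c(\theta)^TH^{-1}\mathbf s(\theta')=0$. Define the real functions $U,V,K$ by
$$U(\theta)+iV(\theta)=e^{-ib\theta/2}\varphi(e^{i\theta})=h_0^{-1/2}(\mathbf c+i\mathbf s)^Th,$$
$$K(\theta,\theta')=\mathbf c(\theta)^TH^{-1}\mathbf c(\theta')+\mathbf s(\theta)^TH^{-1}\mathbf s(\theta').$$

Suppose $U(\theta_0)=0$. The Christoffel–Darboux formula then reads
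$$K(\theta_0,\theta)=V(\theta_0)\Big(V(\theta)+U(\theta)\cot\frac{\theta-\theta_0}2\Big).$$
In particular, $K(\theta_0,\theta_0)=V(\theta_0)^2+2V(\theta_0)U'(\theta_0)$. Cauchy–Schwarz in the inner product given by $H^{-1}$ shows that $K(\theta_0,\theta_0)\ge V(\theta_0)^2$. Consequently
$$2|V(\theta_0)U'(\theta_0)|\le K(\theta_0,\theta_0),\qquad K(\theta_0,0)=-V(\theta_0)\varphi(1)\cot\frac{\theta_0}2.\tag{7}$$

#### A.4.2 A large polynomial with a steep zero

**Lemma A.4.** *For every $b\ge2$ there are a real Toeplitz matrix $H$ of order $b+1$ and an angle $0<\theta_0\le\min\{2\pi/b,\pi/2\}$ such that*
$$\lambda_{\min}(H)\gtrsim1,\quad H_{00}\lesssim1,\quad\varphi(1)\gtrsim b^{1/2},\quad U(\theta_0)=0,\quad|U'(\theta_0)|\gtrsim b^{3/2}.$$

*Proof.* Let $A_0\ge4$ be an absolute constant, chosen in the last step. If $b<2A_0$, take $H=I$ and $\theta_0=\pi/b$. Otherwise put $m=\lfloor b/A_0\rfloor$ and $r=1-1/m$. For $z=e^{i\theta}$ with $|\theta|\le\pi$, put $\delta=|\theta|+1/m$. Then $|1-rz|\asymp\delta$.

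**Construction.** Let $\Phi_m$ be the Fejér kernel of degree $m-1$ and mean one. It satisfies $\Phi_m(0)=m$ and $\Phi_m\lesssim1/(m\delta^2)$, and $\Phi_m\gtrsim m$ for $|\theta|\le1/m$. For $a\in\{1/2,3/4\}$, these bounds give $\Phi_m*|\theta|^{-a}\asymp\delta^{-a}$.

Let $p_a=\Phi_m*(1-z)^{-a}$. This is a real polynomial of degree less than $m$, with $p_a(0)=1$. Since $|\arg(1-z)^{-a}|\le3\pi/8$,
$$\delta^{-a}\lesssim\operatorname{Re}p_a\le|p_a|\lesssim\delta^{-a}.$$
By the Fejér–Riesz theorem there is a real polynomial $q$ of degree less than $m$, with $q(0)>0$ and no zeros in the closed disc, such that $|q|^2=\Phi_m+\operatorname{Re}p_{3/4}$ on the circle. Set
$$F=\frac12\Big(\frac1{1-rz}+p_{3/4}\Big),\qquad y_-=(1-rz)q,\qquad y_+=Fy_-.$$
Both $y_\pm$ are polynomials of degree less than $2m$. Also $F(0)=1$, and $\operatorname{Re}F>0$ on the closed disc.

On the circle we have
$$\operatorname{Re}\frac1{1-rz}\ge\frac{1-r^2}{2|1-rz|^2}\gtrsim\Phi_m,\qquad|(1-rz)p_{3/4}|\lesssim1.$$
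Therefore
$$\operatorname{Re}F\gtrsim|q|^2\gtrsim\delta^{-3/4},\qquad|y_+|\lesssim|q|\lesssim\sqrt m,\qquad y_+(1)\ge\frac{q(1)}2\ge\frac{\sqrt m}2.\tag{8}$$

Put $\alpha=(y_++y_-)/2$ and $\beta=(y_+-y_-)/2$, and define
$$\varphi(z)=\alpha(z)+z^b\beta(1/z).$$
The polynomial $\alpha=y_-(F+1)/2$ has no zeros in the closed disc. The quotient $f=\beta/\alpha=(F-1)/(F+1)$ satisfies $|f|<1$ there, and $f(0)=0$. By Rouché's theorem, $\varphi$ has no zeros in the closed disc. Also $\varphi(0)=q(0)>0$. So $\varphi$ is the polynomial of $H:=\mathcal T_{b+1}(|\varphi|^{-2})$, and $\varphi(1)=y_+(1)$.

**The diagonal of $H$.** On the circle, by (8),
$$|\alpha|^2-|\beta|^2=|y_-|^2\operatorname{Re}F\gtrsim\delta^2|q|^4\gtrsim\delta^{1/2}.$$
The function $u=z^b\beta(1/z)/\alpha$ is analytic with $|u|<1$ on the closed disc. It vanishes at $0$ to order greater than $b-2m\ge m$. Hence the positive function $P=\operatorname{Re}\frac{1-u}{1+u}$ has mean one and no other frequencies in $[-m,m]$. Moreover,
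$$|\varphi|^{-2}=\frac P{|\alpha|^2-|\beta|^2}\lesssim P\cdot\operatorname{Re}p_{1/2}.$$
The right side has mean one, so $H_{00}\lesssim1$.

**The smallest eigenvalue of $H$.** Consider the weight $\varrho=(1-|f|^2)/|\varphi-f\varphi^*|^2$. On the circle,
$$\varrho-|\varphi|^{-2}=2\operatorname{Re}\frac{z^bf}{\varphi\,(\varphi-f\varphi^*)}.$$
The fraction is analytic on the closed disc, because $|\varphi^*/\varphi|\le1$ there. It vanishes to order at least $b+1$ at $0$. Thus $H=\mathcal T_{b+1}(\varrho)$.

On the circle we also have
$$\alpha(\varphi-f\varphi^*)=\alpha^2-\beta^2+z^b(\alpha\bar\beta-\bar\alpha\beta)=y_+y_--iz^b\operatorname{Im}(y_+\bar y_-),$$
whose modulus is at most $2|y_+y_-|$. By (8),
$$\varrho\ge\frac{|\alpha|^2-|\beta|^2}{4|y_+y_-|^2}=\frac{\operatorname{Re}F}{4|y_+|^2}\gtrsim1.$$
Hence $\lambda_{\min}(H)\gtrsim1$.

**The zero.** Write $y(\theta)=y_+(e^{i\theta})$, so that $U=\operatorname{Re}(e^{-ib\theta/2}y)$. Bernstein's inequality and (8) give $|y'|\lesssim m\,y(0)$, with a constant independent of $A_0$. Choose $A_0$ so that $|y'|\le b\,y(0)/(4\pi)$.

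Then $|y(\theta)-y(0)|\le y(0)/2$ on $[0,2\pi/b]$. So $U(0)>0>U(2\pi/b)$, and $U$ has a zero $\theta_0$ in between. At that point $e^{-ib\theta_0/2}y(\theta_0)$ is purely imaginary, which gives
$$|U'(\theta_0)|\ge\frac b2|y(\theta_0)|-|y'(\theta_0)|\ge\Big(\frac14-\frac1{4\pi}\Big)b\,y(0).$$
Since $y(0)=\varphi(1)\gtrsim\sqrt b$, the lemma follows. $\square$

#### A.4.3 A tall peak that is cheap to displace

**Lemma A.5.** *For every $b\ge1$ and $\mu\ge3$ there are real Toeplitz matrices $H_-\succeq I$ and $H=H_-+\tau\mathbf 1\mathbf 1^T$ of order $b+1$, and an angle $\theta_0$, such that $H_{00}\lesssim\mu$, $0<\tau\lesssim b^{-2}$, and their symbols satisfy*
$$\sigma(\theta_0)\gtrsim\mu^2b^3,\qquad\sigma_-(\theta_0)\le\tfrac23\sigma(\theta_0).$$

*Proof.* First let $b=1$. The matrix with eigenvalue $p$ on $(1,1)$ and eigenvalue $\mu$ on $(1,-1)$ has symbol
$$\frac{p\mu(p+\mu)}{2\big(\mu^2\cos^2(\theta/2)+p^2\sin^2(\theta/2)\big)}.$$
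Take $p=1$ for $H_-$ and $p=2$ for $H$, so that $\tau=1/2$. Choose $\theta_0$ with $\mu\cos(\theta_0/2)=3$. Then $\sigma(\theta_0)\ge\mu^2/13$ and $\sigma_-(\theta_0)/\sigma(\theta_0)\le13/20$.

Now let $b\ge2$. Take $\theta_0$ from Lemma A.4, and mark the other objects of that lemma with a superscript $\circ$. With $\mathbf c=\mathbf c(\theta_0)$ and $\mathbf s=\mathbf s(\theta_0)$, define the Toeplitz matrix
$$H=H^\circ+\mu(\mathbf c\mathbf c^T+\mathbf s\mathbf s^T).$$
The even part of $h^\circ$ is orthogonal to $\mathbf s$ by parity, and to $\mathbf c$ because $U^\circ(\theta_0)=0$. So $H$ and $H^\circ$ both map it to $(e_0+e_b)/2$, and it is also the even part of $h$.

Since $h_0\le h_0^\circ$, the function $U$ equals $U^\circ$ times a constant that is at least one. Hence $U(\theta_0)=0$, $|U'(\theta_0)|\gtrsim b^{3/2}$ and $\varphi(1)=U(0)\gtrsim\sqrt b$. Also $K(\theta_0,\theta_0)\le2/\mu$, because $H$ dominates both $\mu\mathbf c\mathbf c^T$ and $\mu\mathbf s\mathbf s^T$. By (7),
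$$\sigma(\theta_0)=V(\theta_0)^{-2}\ge\mu^2U'(\theta_0)^2\gtrsim\mu^2b^3.$$

Put $x=2\tan(\theta_0/2)$, so that $x\le2$ and $x\lesssim1/b$. Put $\tau'=x/\varphi(1)^2\lesssim b^{-2}$, and define
$$H_-^{-1}=H^{-1}+\tau'H^{-1}\mathbf 1\mathbf 1^TH^{-1}.$$
By the Sherman–Morrison formula, $H_-=H-\tau\mathbf 1\mathbf 1^T$ with $0<\tau\le\tau'$. Since $\|H^{-1}\|\lesssim1$ and $\tau'(b+1)\lesssim1$, we have $\|H_-^{-1}\|\lesssim1$.

The vector $h^-=H_-^{-1}e_0$ equals $h+\tau'h_0^{1/2}\varphi(1)H^{-1}\mathbf 1$. Its first entry is $h_0(1+x)$. By (7),
$$(\mathbf c+i\mathbf s)^Th^-=h_0^{1/2}\big(iV(\theta_0)+\tau'\varphi(1)K(\theta_0,0)\big)=h_0^{1/2}V(\theta_0)(i-2).$$
Therefore $\sigma_-(\theta_0)=\frac{1+x}5\sigma(\theta_0)\le\frac35\sigma(\theta_0)$. Multiplying both matrices by an absolute constant makes $H_-\succeq I$ and preserves the other claims. $\square$

#### A.4.4 Proof of the lower bound in Theorem 3.2

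Take the matrices of Lemma A.5, and put $\Lambda=\sigma(\theta_0)$. Apply Carathéodory's representation to $H-I$. It extends $H$ to Toeplitz matrices $S\succeq I$ of every order $n'>b$, and their completions are $\mathcal T_{n'}(\sigma)$. Lemma A.2, with $n'\to\infty$, gives $\max\sigma\le4b^3H_{00}^2$. Hence $\Lambda\asymp\mu^2b^3$.

**One segment.** Since $H\succeq H_-\succeq I$, the coefficient vectors of $\varphi$ and $\varphi_-$ have norm at most one. Their derivatives on the circle are therefore $O(b^{3/2})$. At $e^{i\theta_0}$ we have $|\varphi|=\Lambda^{-1/2}$ and $|\varphi_-|\ge\sqrt{3/2}\,\Lambda^{-1/2}$. So, for a small absolute constant $c$,
$$\sigma(\theta)-\sigma_-(\theta)\ge\Lambda/6\qquad\text{when }|\theta-\theta_0|\le\rho:=c\,\Lambda^{-1/2}b^{-3/2}.$$
Elsewhere we use $\sigma-\sigma_-\ge-\sigma_-$, and the fact that $\sigma_-$ has mean $O(\mu)$.

Testing a Toeplitz matrix on the vector $(e^{ij\theta_0})_j$ gives the Fejér mean of its symbol at $\theta_0$. Since $\Phi_{n_1}(\theta)\lesssim1/(n_1\theta^2)$,
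$$\lambda_{\max}\big(\mathcal T_{n_1}(\sigma-\sigma_-)\big)\ge\frac\Lambda6\Big(1-O\Big(\frac1{n_1\rho}\Big)\Big)-O\Big(\frac\mu{n_1\rho^2}\Big).$$
Here $1/\rho\lesssim\mu b^3$ and $\mu/\rho^2\lesssim\Lambda\mu b^3$. Thus the right side is at least $\Lambda/12$ for some $n_1\asymp\mu b^3$ with $n_1>b$.

**Many segments.** Let $N=\lceil\mu b^2\rceil$. Take $N$ disjoint intervals of $n_1$ coordinates each. Write
$$(H_--I)_{jk}=\sum_la_l\cos((j-k)\theta_l),\qquad a_l>0,\qquad\sum_la_l\lesssim\mu.$$
For each $l$, consider the two vectors $(\cos j\theta_l)_j$ and $(\sin j\theta_l)_j$ in $\mathbb R^{n_1}$. For each such vector $v$ and each $\varsigma\in\{\pm1\}^N$, make a chain step of weight $a_l2^{-N}$. The step vector equals $\varsigma_iv$ on the $i$th interval and zero outside the intervals.

The cross terms between intervals cancel. By uniqueness, the resulting completion is the direct sum of $N$ copies of $\mathcal T_{n_1}(\sigma_-)$ and an identity matrix.

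Next, for each interval in turn, make a step of weight $\tau$ with its indicator vector. This changes one block of the completion to $\mathcal T_{n_1}(\sigma)$, and contributes at least $\Lambda/12$ to the variation.

The total weight is $2\sum a_l+N\tau\lesssim\mu$. It is less than $W$ if $\mu=c_1/\hat\epsilon$ for a small absolute constant $c_1$. Then $\mu\ge3$ whenever $\hat\epsilon\le c_0:=c_1/3$. The construction uses $Nn_1\lesssim b^5/\hat\epsilon^2$ coordinates, and
$$\mathcal V(\mathcal G_b)\ge N\Lambda/12\gtrsim b^5/\hat\epsilon^3.\qquad\square$$

### A.5 A binary counter in the completion

We prove the lower bound in Theorem 3.3. For an integer $k\ge1$ put
$$\ell=64k,\qquad\vartheta=\frac\pi{2(\ell+1)},\qquad m=2k\ell,\qquad A=10m.$$
Let $r$ be the least power of two with $r\ge2^{k+1}A^2\ell^2$, and let $b=3r$. Given a large $n$, choose the largest $k$ with $2r(m+2)\le n$. Then
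$$r\asymp2^kk^6,\qquad n\asymp2^kk^8,\qquad b\asymp n/\log^2n.$$

**Layers.** For $0\le j\le m+1$, *layer* $j$ consists of the coordinates $2rj+1,\dots,2rj+r$. All other coordinates will have zero gradients. Coordinates in equal or consecutive layers are adjacent in $\mathcal G_b$, and coordinates in layers further apart are not. By uniqueness, the completion on the layers is the block tridiagonal completion, so (1) applies to it.

In each layer fix an orthonormal Hadamard basis, with entries $\pm r^{-1/2}$. Call its vectors *nodes*. Choose a node $v_{\rm in}$ in layer $0$ and a node $v_{\rm out}$ in layer $m+1$.

For $1\le s\le k$ and $1\le p\le\ell$, layer $j=(s-1)\ell+p$ is the $p$th layer of *stage* $s$ in the left half. Layer $m+1-j$ plays the same role in the right half. In every layer of stage $s$, label $2^{s-1}$ of the nodes by the binary strings of length $s-1$.

**The chain.** Identify $i\in\{0,\dots,2^k-1\}$ with its binary string $i_1\cdots i_k$, most significant bit first. Let $s(i)$ be the position of its last $1$, with $s(0)=0$.

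Define a vector $z_i$ as follows. On the $p$th layer of stage $s$, in either half, it is the node labelled $i_1\cdots i_{s-1}$ multiplied by
$$\begin{cases}0,&s<s(i),\\ A\tan(p\vartheta),&s=s(i),\\ A,&s>s(i).\end{cases}$$
There is one exception: in the right half, the sign is reversed when $s=s(i)=k$. On the two end layers, $z_0$ equals $\sqrt r\,v_{\rm in}$ and $\sqrt r\,v_{\rm out}$, and all other $z_i$ vanish.

We have $\|z_0\|_\infty=1$. Since $\tan(\ell\vartheta)=\cot\vartheta\le\ell$, we also have $\|z_i\|_\infty^2\le2^{-k-1}$ for $i\ge1$. So adding $z_0z_0^T,z_1z_1^T,\dots$ to $I$ in order is a chain of weight at most $3/2<W$. Let $C_i$ be the completion of $I+\sum_{a\le i}z_az_a^T$.

**Lemma A.6.** *For every $i$, $\ \big|v_{\rm in}^TC_iv_{\rm out}-(-1)^ir\big|\le r/5$.*

*Proof.* In an auxiliary Euclidean space, take an orthonormal family consisting of vectors $\psi_0,\dots,\psi_i$ and one vector $\nu_v$ for each node $v$. Put $y_v=\sum_{a\le i}(z_a^Tv)\psi_a$. In the basis of nodes, the statistics form the Gram matrix of the vectors $y_v+\nu_v$.

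Let $P_j$ be the orthogonal projection onto the span of these vectors for layer $j$. Formula (1) becomes
$$v_{\rm in}^TC_iv_{\rm out}=r\,\langle\psi_0,P_1\cdots P_m\psi_0\rangle.\tag{9}$$

**Removing the damping.** Let $\Pi_j$ project onto the span of the vectors $y_v$ in layer $j$. Each $\psi_a$ occurs in at most one node of a layer, so these vectors are mutually orthogonal.

A node labelled $x$ in stage $s$ receives only two indices. The first is $x00\cdots0$, with coefficient $A$. The second is $x10\cdots0$, with coefficient $\pm A\tan(p\vartheta)$. Hence every nonzero $y_v$ has norm at least $A$.

Comparing the two projections node by node gives $\|(P_j-\Pi_j)y\|\le\|y\|/A$ for all $y\in\operatorname{span}\{\psi_a\}$. Each $\Pi_j$ preserves this span, and
$$P_1\cdots P_m-\Pi_1\cdots\Pi_m=\sum_jP_1\cdots P_{j-1}(P_j-\Pi_j)\Pi_{j+1}\cdots\Pi_m.$$
So replacing every $P_j$ by $\Pi_j$ changes the inner product in (9) by at most $m/A=1/10$.

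**Following the counter.** Let $u_s=\psi_{i_1\cdots i_s0\cdots0}$, so that $u_0=\psi_0$ and $u_k=\psi_i$. In each layer of stage $s$, the vectors $u_{s-1}$ and $u_s$ occur only in the node $v$ labelled $i_1\cdots i_{s-1}$. Consider the left half.

If $i_s=0$, then $u_s=u_{s-1}$ and $y_v=Au_s$. Every projection of the stage fixes $u_s$.

If $i_s=1$, then in the $p$th layer $y_v$ is parallel to $\cos(p\vartheta)u_{s-1}+\sin(p\vartheta)u_s$. The $\ell$ projections of the stage, applied in order, send $u_{s-1}$ to
$$\cos^\ell\vartheta\,\big(\cos(\ell\vartheta)u_{s-1}+\sin(\ell\vartheta)u_s\big).$$
Since $\ell\vartheta=\pi/2-\vartheta$, this vector is within $\ell\vartheta^2/2+\vartheta\le2\vartheta$ of $u_s$.

Projections are contractions, so the errors of the $k$ stages add:
$$\|\Pi_{k\ell}\cdots\Pi_1\psi_0-\psi_i\|\le2k\vartheta<1/20.$$
The right half is the same, except for the sign in stage $k$, which matters exactly when $i$ is odd. Thus
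$$\|\Pi_{k\ell+1}\cdots\Pi_m\psi_0-(-1)^i\psi_i\|<1/20.$$
Both projected vectors have norm at most one. Their inner product, which is $\langle\psi_0,\Pi_1\cdots\Pi_m\psi_0\rangle$, is therefore within $1/10$ of $(-1)^i$. Together with (9) and the damping estimate, this proves the lemma. $\square$

For $i\ge1$, compress $C_i-C_{i-1}$ to the span of $v_{\rm in}$ and $v_{\rm out}$. The diagonal of this $2\times2$ matrix is zero, because $z_i$ vanishes on the end layers. By Lemma A.6, its off-diagonal entry has modulus at least $8r/5$. Hence $\lambda_{\max}(C_i-C_{i-1})\ge8r/5$, and
$$\mathcal V(\mathcal G_b)\ge\frac85(2^k-1)\,r\asymp4^kk^6\asymp\frac{n^2}{\log^{10}n}.\qquad\square$$
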